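# Below the Sample Size Barrier in Model-Based Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, and a simulator that supplies $N$ transitions from every state-action pair. Existing worst-case guarantees for policy learning are vacuous when $N\le H$, and this regime has been described as one where learning cannot beat guessing. We determine what can be learned there. Normalize values to $[0,1]$ and let $v$ be the optimal value.

For discounted MDPs, the best expected value that a learner can guarantee is $v^{\Theta(H\log(SA)/N)}$, against $v^{\Omega(H\log A)}$ without data. This holds for $v\le 1/2$, for $S$ at least quadratic in $H/v$, and for every $N$ between a polylogarithm and $H$. The optimal exponent is attained by planning in the empirical model with the horizon shortened to $N$. A randomized policy attains it with high probability, up to logarithmic factors.

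For time-inhomogeneous finite-horizon MDPs with bounded total reward, we find the trade-off exactly. As $N\to\infty$ with $(H-1)\log A/N\to R$, the minimax value converges to the root $x<v$ of $\mathrm{kl}(v\|x)=R$. Plain model-based planning attains this curve for any number of states.

## 1 Introduction

A basic problem in reinforcement learning is to relate the amount of data to the quality of the policy that can be learned from it. The problem is cleanest with a generative model (Kearns and Singh, 1999), which returns $N$ independent transitions from each state-action pair. The model-based approach estimates the transition kernel from these samples and plans in the resulting empirical MDP.

For discount factor $\gamma$ and effective horizon $H=1/(1-\gamma)$, this approach loses about $\sqrt{H/N}$ in normalized value. Agarwal et al. (2020) proved this for $N\gtrsim H^2$. Li, Wei, Chi and Chen (2020) lowered the requirement to $N\gtrsim H$, up to a logarithm, and proved a similar theorem for finite horizons. Zurek and Chen (2026) have since determined the discounted rate up to a universal constant.

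**Motivation: the other side of the barrier.** When $N\le H$, these error bounds exceed the range of the value function. Li et al. conclude from the lower bound of Azar et al. (2013) that no learner can then improve on a random guess, so that their range of sample sizes is the whole meaningful range.

This is correct for the order of the worst-case additive error. But additive error barely distinguishes a policy that succeeds once in ten attempts from one that succeeds once in $A^H$. We therefore ask:

> *How much of the optimal value can a learner secure with fewer than $H$ samples per state-action pair, and where does learning really begin to beat guessing?*

**Our contributions.** We answer this question in both models of Li et al.

- *Discounted MDPs obey a power law.* The minimax expected value is $v^{\Theta(H\log(SA)/N)}$ (Theorems 1 and 3). It is attained by solving the empirical MDP with discount factor $1-1/N$.
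- *Learning beats guessing after polylogarithmically many samples.* A policy that pursues random subgoals obeys the power law with high probability, up to logarithms in the exponent (Theorem 2). Conversely, about $\log S/\log A$ samples are needed before the exponent of guessing can be improved by more than a constant factor with high probability (Theorem 3).
- *Finite-horizon MDPs have an explicit trade-off curve.* The curve $\mathrm{kl}(v\|x)=(H-1)\log A/N$ passes smoothly through the barrier, and plain planning attains it (Theorems 4 and 5, Corollary 1). In this limit, a horizon-$H$ MDP is exactly as hard as a bandit with $A^{H-1}$ arms.

| Algorithm | Sample size range | Normalized value guaranteed |
|---|---|---|
| Any learner without data | $N=0$ | at most $A^{-\lfloor (H/2)\log(1/v)\rfloor}$ |
| Plain planning (Agarwal et al., 2020) | $N\ge\widetilde\Omega(H^2)$ | $v-\widetilde O(\sqrt{H/N})$ |
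| Perturbed or conservative planning (Li et al., 2020) | $N\ge\widetilde\Omega(H)$ | $v-\widetilde O(\sqrt{H/N})$ |
| Plain planning (Zurek and Chen, 2026) | $N\gtrsim H\log(SA/\delta)$ | $v-O(\sqrt{H\log(SA/\delta)/N})$ |
| **Short-horizon planning (this paper)** | $2\le N\le H$ | $(v/2)^{O(HL/N)}$ in expectation |
| **Subgoal planning (this paper)** | $2\le N\le H$ | $(v/2)^{O(HL^3/N)}$ with high probability |

*Table 1: Worst-case guarantees for discounted MDPs. Here $L$ is a single logarithmic factor and $\delta$ is the failure probability.*

The analysis uses three inequalities that remain informative when the empirical value function is a poor estimate of the true one.

1. The true value of an empirically optimal policy is at least a power of its empirical value.
2. In expectation, sampling harms a fixed policy no more than an extra discount factor of $1-1/N$.
3. For finite horizons, a joint moment of the empirical and true values grows by a factor of at most $A$ per step.

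## 2 Problem formulation

### 2.1 Discounted infinite-horizon Markov decision processes

**Model.** An MDP has $S\ge2$ states, $A\ge2$ actions, a transition kernel $P$, a reward function $r$ with values in $[0,1]$, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Policies may be randomized and may depend on the history. The normalized value of a policy $\pi$ is
$$v^\pi(s)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(s_t,a_t)\in[0,1].$$
We write $v^\star$ for the optimal value and $\pi^\star$ for a deterministic stationary optimal policy.

**Sampling.** A learner knows $r$ and $\gamma$. It receives $N$ samples from each row $P_{s,a}$, all independent, and outputs a policy $\widehat\pi$. The empirical distribution of the samples from $(s,a)$ is denoted by $\widehat P_{s,a}$.

**The minimax value.** For fixed $S$, $A$ and $\gamma$, define
$$\Phi_N(v)=\sup_{\text{learners}}\ \inf_{(P,r,s):\,v^\star(s)\ge v}\ \mathbb E\,v^{\widehat\pi}(s).\tag{1}$$

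The case $N=0$ describes guessing. Consider a chain of $T=\lfloor (H/2)\log(1/v)\rfloor$ states, followed by an absorbing state with reward one. At each state of the chain, one unknown action advances and the others lead to a sink without reward. The optimal value is $\gamma^T\ge e^{-2T/H}\ge v$. Hence, whenever $S\ge T+2$,
$$\Phi_0(v)\le A^{-\lfloor (H/2)\log(1/v)\rfloor}.\tag{2}$$

### 2.2 Finite-horizon Markov decision processes

Here there are $H\ge2$ steps, with kernels $P_h$ and known rewards $r_h\ge0$. We assume that the total reward of every possible trajectory is at most $H$. This is the bounded total reward condition of Jiang and Agarwal (2018), and it includes the case $r_h\in[0,1]$ treated by Li et al.

The learner receives $N$ independent samples for each triple $(s,a,h)$. Let $V_h^\pi$ and $\widehat V_h^\pi$ be the true and empirical values from step $h$. We put $v^\pi=V_1^\pi/H$ and $\widehat v^\pi=\widehat V_1^\pi/H$. Define $\Phi^{\mathrm{fin}}_N(v)$ as in (1), with the infimum also ranging over all finite state spaces.

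### 2.3 Notation

The letters $C$ and $c$ denote positive universal constants, which may change from line to line. Powers of vectors and inequalities between vectors are entrywise. For a deterministic stationary policy $\pi$, we write $P_\pi$ and $r_\pi$ for its transition matrix and reward vector. Let
$$\mathrm{kl}(a\|x)=a\log\frac ax+(1-a)\log\frac{1-a}{1-x},\qquad \psi(a,R)=\min\{x\in[0,a]:\mathrm{kl}(a\|x)\le R\},$$
with $\psi(a,R)=0$ for $a\le0$. The function $\psi$ is continuous on $(0,1]\times(0,\infty)$ and nondecreasing in $a$.

## 3 Model-based planning in discounted infinite-horizon MDPs

Throughout this section, $2\le N\le H$ and
$$\beta:=1-1/N\le\gamma .$$

### 3.1 Two algorithms

**Algorithm 1: short-horizon planning.** Output any deterministic stationary optimal policy $\widehat\pi_{\mathrm{sh}}$ of the MDP with kernel $\widehat P$, reward $r$ and discount factor $\beta$.

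**Algorithm 2: subgoal planning.** For each state $y$, run Algorithm 1 with the reward $\mathbb 1\{s=y\}$ and call the result $\widehat\pi_y$. Output the policy $\widehat\pi_{\mathrm{sg}}$ that repeats the following round with fresh randomness:

1. Draw a uniformly random state $y$, and an integer $\tau\ge0$ with $\mathbb P(\tau=t)=(1-\beta)\beta^t$.
2. Follow $\widehat\pi_y$ for $\tau$ steps.
3. Take one uniformly random action.

Both algorithms run in polynomial time. The second does not use the reward function.

### 3.2 Theoretical guarantees

**Theorem 1 (Short-horizon planning).** *For every MDP and every state $s$ with $v^\star(s)>0$,*
$$\mathbb E\,v^{\widehat\pi_{\mathrm{sh}}}(s)\ \ge\ \Big(\frac{v^\star(s)}2\Big)^{CHL/N},\qquad L=\log\frac{SAH}{v^\star(s)} .$$

No learner that outputs a deterministic stationary policy can achieve such a bound with high probability. To see this, take a state with two self-loops, one of which leaks to a rewarding absorbing state with probability $1/H$. The optimal value is at least $1/3$. The leak is unobserved with probability at least $1/4$, so on one of the two instances the learned policy has value zero with probability at least $1/8$. Randomization removes this obstacle.

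**Theorem 2 (Subgoal planning).** *Fix an MDP and $v_0,\delta\in(0,1)$, and let $L=\log\frac{SAH}{v_0\delta}$. With probability at least $1-\delta$, every state with $v^\star(s)\ge v_0$ satisfies*
$$v^{\widehat\pi_{\mathrm{sg}}}(s)\ \ge\ \Big(\frac{v^\star(s)}2\Big)^{CHL^3/N}.$$

The next theorem applies to all learners, including those whose policies keep learning while they act.

**Theorem 3 (Lower bounds).** *Let $0<v\le1/2$ and $S\ge(4H/v)^2$, and fix a learner.*

*(a) If $12\log^{3/2}(SA)\le N\le H$, then some MDP has a state $s$ with $v^\star(s)\ge v$ and*
$$\mathbb E\,v^{\widehat\pi}(s)\le v^{\,cH\log(SA)/N}.$$

*(b) If $N\ge2$ and $H\ge C\max\{N,\log S\}$, then some MDP has a state $s$ with $v^\star(s)\ge v$ such that, with probability at least $1/2$,*
$$v^{\widehat\pi}(s)\le v^{\,cH\min\{\log A,\ \log(SA)/N\}}.$$

### 3.3 Comparisons with prior works and implications

**The minimax exponent.** Under the conditions of Theorem 3(a), we have $\log(SAH/v)\le2\log(SA)$ and $v/2\ge v^2$. Theorems 1 and 3 therefore give
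$$\Phi_N(v)=v^{\Theta(H\log(SA)/N)},$$
with only universal constants hidden in the exponent. None of the earlier bounds in Table 1 guarantees a positive value in this range.

**Where learning begins.** Compare these results with (2). By Theorem 3(b), $N\lesssim\log S/\log A$ samples cannot improve the exponent of guessing by more than a constant factor with high probability. By Theorem 2, $N\gg L^3/\log A$ samples improve it by an unbounded factor. The threshold for beating a guess is thus polylogarithmic. The sample size $N\approx H$ is where the exponent itself becomes logarithmic.

## 4 Model-based planning in finite-horizon MDPs

### 4.1 Algorithm: plain planning

We use the finite-horizon algorithm of Li et al. without modification. The policy $\widehat\pi$ is computed by backward induction in the empirical MDP, with ties broken by a fixed rule. In particular, $\widehat\pi_h$ depends only on the samples from steps $h,\dots,H$.

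### 4.2 Theoretical guarantees and implications

For $\delta\in(0,1)$, put $\epsilon=\sqrt{\log(1/\delta)/(2N)}$.

**Theorem 4 (Plain planning).** *Let $N\ge2$. For every MDP and initial state $s$, with probability at least $1-2\delta$,*
$$v^{\widehat\pi}(s)\ \ge\ \psi\Big(v^\star(s)-\epsilon-\frac1{N-1},\ \frac{(H-1)\log A+\log(1/\delta)}{N-1}\Big).$$

**Theorem 5 (Lower bound).** *Let $0<x<v\le1$, $S\ge\max\{2,A^{H-2}\}$ and $v_+=\min\{1,v+\epsilon\}$. For every learner, some MDP has a state $s$ with $v^\star(s)=v$ such that, with probability at least $1-2\delta$,*
$$v^{\widehat\pi}(s)\ \le\ x+\delta^{-1}\exp\big(N\,\mathrm{kl}(v_+\|x)-(H-1)\log A\big).$$

**Corollary 1 (The trade-off curve).** *Fix $v\in(0,1]$ and let $R_N=(H-1)\log A/N$, where $H$ and $A$ may depend on $N$.*

*(a) If $N\to\infty$ and $R_N\to R\in(0,\infty)$, then $\Phi_N^{\mathrm{fin}}(v)\to\psi(v,R)$.*

*(b) Suppose that $N\to\infty$ and $R_N\to\infty$. With probability tending to one, plain planning attains the value $\exp(-(1+o(1))R_N/v)$ whenever $v^\star(s)\ge v$. No learner can replace $1/v$ by a smaller constant.*

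*(c) For all $N\ge2$,*
$$A^{-(H-1)/(N-1)}\ \le\ \Phi_N^{\mathrm{fin}}(1)\ \le\ 2A^{-(H-1)/(N+1)}.$$

*Plain planning attains the limit in (a) and the lower bound in (c).*

For example,
$$\psi(1,R)=e^{-R},\qquad \psi(\tfrac12,R)=\tfrac12\big(1-\sqrt{1-e^{-2R}}\big).$$
Part (c) concerns tasks that some policy completes with certainty. A guess may succeed with probability only $A^{-(H-1)}$. Three samples per triple already raise this to its square root, however large the state space is.

**Above the barrier.** Pinsker's inequality gives $\psi(a,R)\ge a-\sqrt{R/2}$. For rewards in $[0,1]$, apply Theorem 4 from every state and step and take a union bound. For any $\varepsilon\in(0,H]$ and $\delta\le1/2$, we obtain $V_h^{\widehat\pi}\ge V_h^\star-\varepsilon$ for all $h$, with probability at least $1-\delta$, as soon as
$$N\ \ge\ C\,\frac{H^3\log A+H^2\log(SH/\delta)}{\varepsilon^2}.$$
Theorem 4 of Li et al. requires $CH^3\log(SAH/\delta)/\varepsilon^2$ samples. In our bound, the number of states and the confidence level enter with one less power of $H$.

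**Remark 1.** The instances in Theorem 5 have many states and pay all their reward at the last step. These features affect the exact curve, but not the order of the exponent at constant $v$. Section 7.3 gives two-state MDPs with $r_h\in[0,1]$ and $v^\star\ge1/2$ on which no learner can guarantee an expected value above $A^{-\lfloor H/2\rfloor/(10N)}$.

## 5 Other related works

Planning with a reduced discount factor is a known form of regularization (Jiang et al., 2015; Amit et al., 2020). Zurek and Chen (2025) use an effective horizon equal to the sample size in average-reward problems. They also obtain additive guarantees for $N<H$ under structural conditions such as bounded span, diameter or mixing time. Our upper bounds make no structural assumption. Algorithm 2 borrows the idea of one reaching policy per state from reward-free exploration (Jin et al., 2020).

To separate the empirical value function from one row of the data, we use the absorbing-MDP construction of Agarwal et al. (2020), in the state-action form of Li et al. We combine it with a multiplicative net, since the values of interest are exponentially small. The resulting power inequality is reminiscent of reverse hypercontractivity (Mossel et al., 2013). The bias of plug-in policy evaluation was studied to second order by Mannor et al. (2007), whereas Lemma 2 is a one-sided bound valid at small sample sizes. The second-order exponential inequality in Lemma 3 is familiar from Cesa-Bianchi et al. (2007).

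Guarantees that do not depend on the number of states go back to sparse sampling (Kearns et al., 2002). Theorem 4 has the form of a PAC-Bayes bound (Seeger, 2002), and its proof uses a fixed exponential tilt as in Catoni (2007). Applied directly with a uniform prior over policies, those bounds would cost $SH\log A$ in place of $(H-1)\log A$. Our lower bounds use a standard change of measure from channel coding (Verdú and Han, 1994).

## 6 Analysis: infinite-horizon MDPs

For the shortened horizon, write
$$u^\pi=(1-\beta)(I-\beta P_\pi)^{-1}r_\pi .$$
Let $\widehat u^\pi$ be the same quantity for $\widehat P$, and let $\widehat u^\star$ be the optimal empirical value. For a state-action pair $g$, let $\mathcal F_{-g}$ be the $\sigma$-algebra generated by the samples from all other pairs. Lemmas 1–3 are proved in Appendix B.

### 6.1 From empirical values to true values

**Lemma 1.** *Fix a reward function with values in $[0,1]$ and a number $\lambda\ge2$. There are events $\mathcal B_g$, one for each pair $g$, such that*
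$$\mathbb P(\mathcal B_g\mid\mathcal F_{-g})\le\Delta_\lambda:=CS^2AN^3e^{-\lambda/32}.$$
*Outside $\bigcup_g\mathcal B_g$, every possible output $\widehat\pi$ of Algorithm 1 satisfies*
$$u^{\widehat\pi}\ge(\widehat u^\star/2)^\lambda .$$

There is no additive error, so the lemma is informative however small $\widehat u^\star$ is.

### 6.2 Analysis: short-horizon planning

It remains to bound the empirical value from below. This value can be zero on most data sets, so we bound its mean. We must also check that the rare data sets carrying the mean avoid the events $\mathcal B_g$.

**Lemma 2.** *Fix a deterministic stationary policy $\pi$, a state $s_0$, a vector $b\ge0$ and $p\in(0,1]$. Obtain $K$ from $P_\pi$, and $\widehat K$ from $\widehat P_\pi$, by setting to zero the entries at which $P_\pi$ is less than $p$. Let $F=\big((I-\beta\widehat K)^{-1}b\big)(s_0)$. Then:*

*(a)* $\ \mathbb EF\ge\big((I-\beta(1-\tfrac1N)K)^{-1}b\big)(s_0)$;

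*(b)* $\ F\le\frac Np\,\mathbb E[F\mid\mathcal F_{-g}]$ *for every pair $g$.*

**Proof of Theorem 1.** Fix $s_0$ and put
$$v=v^\star(s_0),\qquad T=\lceil H\log(4/v)\rceil,\qquad p=\frac v{4ST}.$$
Apply Lemma 2 with $\pi=\pi^\star$ and $b=(1-\beta)r_{\pi^\star}$. Note that $F\le\widehat u^{\pi^\star}(s_0)\le\widehat u^\star(s_0)$.

*Step 1: the mean of $F$.* Rewards from time $T$ onward contribute at most $\gamma^T\le v/4$ to $v^\star(s_0)$. The probability that $\pi^\star$ uses a deleted transition before time $T$ is at most $TSp=v/4$. Hence
$$(1-\gamma)\sum_{t<T}\gamma^t(K^tr_{\pi^\star})(s_0)\ge v/2 .$$
Since $1-\beta\ge1-\gamma$ and $\beta\ge e^{-2/N}$, Lemma 2(a) yields
$$\mathbb EF\ \ge\ (1-\beta)\sum_{t<T}\beta^{2t}(K^tr_{\pi^\star})(s_0)\ \ge\ \frac v2\,e^{-4T/N}.\tag{3}$$

*Step 2: removing the bad events.* By Lemma 2(b) and Lemma 1,
$$\mathbb E[F\mathbb 1_{\mathcal B_g}]\le\frac Np\,\mathbb E\big[\mathbb E[F\mid\mathcal F_{-g}]\;\mathbb P(\mathcal B_g\mid\mathcal F_{-g})\big]\le\frac Np\,\Delta_\lambda\,\mathbb EF .$$
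Choose $\lambda=CL$ so that $SA(N/p)\Delta_\lambda\le1/2$. If $\mathcal G$ is the complement of $\bigcup_g\mathcal B_g$, then $\mathbb E[F\mathbb 1_{\mathcal G}]\ge\mathbb EF/2$.

*Step 3: conclusion.* Lemma 1, Jensen's inequality and (3) give
$$\mathbb E\,u^{\widehat\pi_{\mathrm{sh}}}(s_0)\ \ge\ \mathbb E\big[(F\mathbb 1_{\mathcal G}/2)^\lambda\big]\ \ge\ (\mathbb EF/4)^\lambda\ \ge\ \big(ve^{-4T/N}/8\big)^\lambda .$$
Because $\gamma\ge\beta$, we have $v^\pi\ge u^\pi/H$ for every stationary policy. Moreover $T\le4H\log(2/v)$, so $\log(8e^{4T/N}/v)\le19(H/N)\log(2/v)$. The factor $1/H$ is absorbed by enlarging $C$, since $\log H\le L$ and $H/N\ge1$. ∎

### 6.3 Analysis: subgoal planning

Let $L$ be as in Theorem 2, and let $\theta=N/(C_1HL)\le1/4$ for a large universal constant $C_1$. For a state $s$, define
$$\mathcal U(s)=\{z:v^\star(z)\ge(1+\theta)v^\star(s)\}.$$
Call $y$ a *gate for $s$* if
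$$r(y,\pi^\star(y))\ge\frac{v^\star(s)}4\qquad\text{or}\qquad P\big(\mathcal U(s)\mid y,\pi^\star(y)\big)\ge\frac{v^\star(s)}{4H}.$$
The data may not reveal which states are gates. The next lemma shows that they nevertheless contain a route to one. Let $\widehat u^\star_y$ denote $\widehat u^\star$ for the reward $\mathbb 1\{s=y\}$.

**Lemma 3.** *With probability at least $1-\delta/2$, every state $s$ with $v^\star(s)>0$ has a gate $y$ such that $\widehat u_y^\star(s)\ge1/(4SN)$.*

**Proof of Theorem 2.** Take $\lambda=CL$. With probability at least $1-\delta$, the conclusion of Lemma 3 holds, and so does that of Lemma 1 for all $S$ indicator rewards. Fix such a data set and write $w=v^{\widehat\pi_{\mathrm{sg}}}$.

Let $v^\star(s)\ge v_0$, and let $y$ be the gate from Lemma 3. Consider a round that starts at $s$ and draws the subgoal $y$. The probability that $s_\tau=y$ equals $u^{\widehat\pi_y}(s)$ for the indicator reward of $y$. By Lemma 1, it is at least $\eta:=(8SN)^{-\lambda}$. Since $\mathbb P(\tau\ge t)=\beta^t$, we have $\mathbb P(\beta^\tau<\eta/2)\le\eta/2$. Therefore
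$$\mathbb E[\gamma^\tau\mathbb 1\{s_\tau=y\}]\ge\mathbb E[\beta^\tau\mathbb 1\{s_\tau=y\}]\ge\eta^2/4 .$$

The round draws the subgoal $y$ and the final action $\pi^\star(y)$ with probability $1/(SA)$. In either case of the definition of a gate, it follows that
$$w(s)\ \ge\ \xi\min\Big\{1,\min_{z\in\mathcal U(s)}w(z)\Big\},\qquad \xi:=\frac{\eta^2v_0}{32SAH}\ge e^{-CL^2},$$
where the minimum over an empty set is $+\infty$. Each move from $s$ to $\mathcal U(s)$ multiplies $v^\star$ by at least $1+\theta$, and $v^\star\le1$. Iterating gives
$$w(s)\ge\xi^{\,1+(2/\theta)\log(1/v^\star(s))},$$
which proves the theorem. ∎

### 6.4 Proof of Theorem 3

**Construction.** Let $d\ge0$ be the largest integer with $A^d\le\sqrt S$, and put $M=A^{d+1}$. Then $M\ge\max\{A,\sqrt S\}$, so
$$(SA)^{1/3}\le M\le SA,\qquad M\ge16,\qquad d\le\log S .$$
We use two parameters, $x\in[0,1)$ and $q\in(0,1]$, with $dq\le1$ and $qH\ge6$. Put
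$$m=\big\lfloor\tfrac14 qH\log(1/v)\big\rfloor\ \ge\ \tfrac18qH\log(1/v).$$

The MDP has $m$ consecutive stages, followed by an absorbing state with reward one. All other rewards are zero. Each stage is a deterministic $A$-ary tree of depth $d$, whose $M$ leaf-action pairs we call *arms*.

- Every arm stays at its leaf with probability $1-q$, and otherwise *fires*.
- One arm in each stage is special. When it fires, the process moves to the next stage.
- When any other arm fires, the process moves to the next stage with probability $x$, and to a sink otherwise.

Since $m\le H/(4v)\le\sqrt S/16$, this uses at most $2mA^d+2\le S$ states. Any remaining states are unreachable. By playing the special arms from the first root $s$, one reaches the reward in expected time $m(d+1/q)\le(H/2)\log(1/v)$. Jensen's inequality and $\gamma\ge e^{-2/H}$ then give $v^\star(s)\ge v$.

**Reduction to one stage.** Choose the special arms independently and uniformly. They remain independent given the data. Let $\mu_j$ be the largest posterior probability of an arm in stage $j$.

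All arms fire at the same rate. Hence the trajectory up to the first firing in stage $j$, including the identity of the arm that fires, gives no further information about that stage's special arm. Given the data and arrival at stage $j$, any policy therefore passes it with probability at most $x+(1-x)\mu_j$. The value of a policy is at most its probability of passing all stages, and the $\mu_j$ are independent. Thus
$$\mathbb E\,v^{\widehat\pi}(s)\le\prod_{j=1}^m\big(x+(1-x)\,\mathbb E\mu_j\big).\tag{4}$$
It suffices to prove both parts of the theorem on average over the special arms.

**Part (a).** Take
$$k=6\big\lceil\sqrt{\log M}\big\rceil,\qquad q=k/N,\qquad x=M^{-1/(16k)}.$$
The assumptions on $N$ ensure that $q\le1$, $dq\le1$ and $qH\ge6$.

Let $B$ be the number of firings in the samples of a special arm. It is binomial with mean $k$, so $\mathbb P(B>8k)\le(e/8)^{8k}\le e^{-8k}$. The likelihood ratio of these samples, relative to those of an ordinary arm, is $x^{-B}$. This is at most $\sqrt M$ when $B\le8k$. Lemma 6 in Appendix A, applied to the arm with the largest posterior probability, gives
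$$\mathbb E\mu_j\le M^{-1/2}+e^{-8k}\le\min\{x,2^{-1/2}\}.$$
The last step uses $M\ge16$, $x\ge M^{-1/16}$ and $x\ge e^{-k}$. By (4) and Lemma 7,
$$\log\frac1{\mathbb E\,v^{\widehat\pi}(s)}\ \ge\ \frac m5\log\frac1x\ \ge\ \frac{H\log M}{640N}\log\frac1v .$$

**Part (b).** Take $x=0$ and $q=1/\max\{N,d\}$. If $C$ is large enough, then $qH\ge6$ and $m,M\ge64$.

Call a stage *silent* if its special arm never fires in the data. Stages are silent independently, each with probability $(1-q)^N\ge1/4$. By Chernoff's bound, the set $J$ of silent stages has $|J|\ge m/8$ with probability at least $1-e^{-m/32}\ge3/4$.

A sample without firings has the same probability under special and ordinary arms. By Lemma 6 with $t=1$, any guess of the special arm therefore succeeds with probability at most $4/M$, conditionally on the stage being silent. The stages remain independent given $J$, so the argument for (4) yields
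$$\mathbb E[v^{\widehat\pi}(s)\mid J]\le(4/M)^{|J|}.$$
By Markov's inequality, with probability at least $1/2$,
$$v^{\widehat\pi}(s)\le4(4/M)^{m/8}\le M^{-m/16}.$$
Finally, $q\log M\ge\min\{\log A,\ \log(SA)/(3N)\}$. Together with the lower bound on $m$, this proves (b). ∎

## 7 Analysis: finite-horizon MDPs

### 7.1 A joint moment bound

**Lemma 4.** *Fix an initial state $s$ and $\lambda\in\mathbb R$, and let $\ell_\lambda(t)=1-t+te^\lambda$.*

*(a) Suppose that $\lambda\ge0$, and that $\widehat\pi$ is a deterministic Markov policy for which each $\widehat\pi_h$ depends only on the samples from steps $h,\dots,H$. Then*
$$\mathbb E\,\frac{\exp\big(\lambda N\widehat v^{\widehat\pi}(s)\big)}{\ell_\lambda\big(v^{\widehat\pi}(s)\big)^{N-1}}\ \le\ e^\lambda A^{H-1}.$$

*(b) For a fixed deterministic Markov policy $\pi$,*
$$\mathbb E\exp\big(\lambda N\widehat v^\pi(s)\big)\le\ell_\lambda\big(v^\pi(s)\big)^N.$$

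The proof is in Appendix C. The exponent $N-1$ matters because $(X,Y)\mapsto X^N/Y^{N-1}$ is jointly convex. This lets the induction average over successor states, with no union bound over them.

### 7.2 Proof of Theorem 4

We suppress the argument $s$. By Lemma 4(b), the moment generating function of $N\widehat v^{\pi^\star}$ is dominated by that of a $\mathrm{Binomial}(N,v^\star)$ variable. Hoeffding's bound then gives, with probability at least $1-\delta$,
$$\widehat v^{\widehat\pi}\ge\widehat v^{\pi^\star}\ge v^\star-\epsilon.\tag{5}$$

Put
$$a=v^\star-\epsilon-\frac1{N-1},\qquad R=\frac{(H-1)\log A+\log(1/\delta)}{N-1}.$$
We may assume $a>0$. Let $x=\psi(a,R)\in(0,a)$ and $\lambda=\log\frac{a(1-x)}{x(1-a)}>0$. Direct calculation shows that
$$\lambda a-\log\ell_\lambda(x)=\mathrm{kl}(a\|x)=R.\tag{6}$$
By Lemma 4(a) and Markov's inequality, with probability at least $1-\delta$,
$$\lambda\,\frac{N\widehat v^{\widehat\pi}-1}{N-1}-\log\ell_\lambda(v^{\widehat\pi})\le R .$$
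On the event (5), the fraction is at least $a$. Comparing with (6) gives $\ell_\lambda(v^{\widehat\pi})\ge\ell_\lambda(x)$, and hence $v^{\widehat\pi}\ge x$. ∎

### 7.3 Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5.** Up to step $H-1$, let the state record all previous actions. The $M=A^{H-1}$ state-action pairs reached at step $H-1$ are the arms. A uniformly random arm $I$ leads to a success state with probability $v$, and every other arm does so with probability $x$. The success state pays $H$ at step $H$, and there are no other rewards.

If the learned policy plays arm $i$ with probability $\alpha_i$, then $v^{\widehat\pi}(s)\le x+\alpha_I$.

Let $\bar B$ be the fraction of successes in the samples of arm $I$. By Hoeffding's inequality, $\bar B\le v_+$ with probability at least $1-\delta$. The log-likelihood ratio of these samples is $N[\mathrm{kl}(\bar B\|x)-\mathrm{kl}(\bar B\|v)]$, which is increasing in $\bar B$. On $\{\bar B\le v_+\}$, the ratio is therefore at most $t=\exp(N\,\mathrm{kl}(v_+\|x))$. Lemma 6 and Markov's inequality give
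$$\mathbb P\big(\alpha_I>t/(M\delta),\ \bar B\le v_+\big)\le\delta .$$
This proves the claim on average over $I$, and hence for some $I$. ∎

**Proof of Corollary 1.** In parts (a) and (b), take $\delta=1/N$.

(a) The lower bound follows from Theorem 4 and the monotonicity and continuity of $\psi$. For the upper bound, take any $x\in(\psi(v,R),v)$. Then $\mathrm{kl}(v\|x)<R$, so the second term in Theorem 5 tends to zero. Hence $\limsup\Phi_N^{\mathrm{fin}}(v)\le x$.

(b) Since $\mathrm{kl}(a\|x)\ge a\log(1/x)-\log2$, we have $\psi(a,R)\ge e^{-(R+\log2)/a}$. Theorem 4 now gives the first claim.

For the second, fix $\eta\in(0,1)$ and take $x=e^{-(1-\eta)R_N/v}$. For large $N$,
$$\mathrm{kl}(v_+\|x)\le v_+\log\frac1x+\log\frac1{1-x}\le(1-\eta/2)R_N .$$
The bound in Theorem 5 is then at most $x+Ne^{-\eta NR_N/2}\le2x$.

(c) If $v^\star=1$, then every trajectory of $\pi^\star$ earns $H$, so $\widehat v^{\widehat\pi}=1$. Divide the inequality in Lemma 4(a) by $e^\lambda$ and let $\lambda\to\infty$. Monotone convergence gives
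$$\mathbb E\,(v^{\widehat\pi})^{-(N-1)}\le A^{H-1},$$
and Jensen's inequality proves the lower bound.

For the upper bound, use the instances of Theorem 5 with $v=1$ and $x=M^{-1/(N+1)}$. The likelihood ratio is at most $x^{-N}$, so Lemma 6 gives $\mathbb E\alpha_I\le x^{-N}/M=x$. ∎

**Proof of Remark 1.** Use one live state and one sink. Let each of the first $m=\lfloor H/2\rfloor$ steps be a stage as in Section 6.4, with $d=0$, $q=1$ and $x=A^{-1/(2N)}$. The live state pays one at each remaining step, so $v^\star\ge1/2$. Lemma 6 gives $\mathbb E\mu_j\le x^{-N}/A=A^{-1/2}\le\min\{x,2^{-1/2}\}$. By (4) and Lemma 7, $\mathbb E\,v^{\widehat\pi}\le x^{m/5}$. ∎

## 8 Discussion

Below $N\approx H$, the value that can be guaranteed decays exponentially in $H/N$. It is small, but its exponent improves in proportion to the sample size, and model-based planning attains the optimal exponent in both models. Several questions remain open.

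- *What is the exact discounted curve?* Theorems 1 and 3 match only up to a constant in the exponent. They also do not give sharp bounds in the window $H<N<H\log(SA)$.
- *What does high probability cost?* Theorem 2 loses a factor $L^2$ in the exponent and uses a non-stationary policy. We do not know whether either is necessary.
- *What is the exact curve for small state spaces?* Remark 1 settles the order of the finite-horizon exponent at constant $v$. The constant may change when $S$ is polynomial in $H$ or the rewards are bounded at each step.

## A Preliminary facts

**Lemma 5.** *Let $f\ge0$ be a fixed vector, $g$ a state-action pair and $\lambda\ge2$. With probability at least $1-(N+1)e^{-\lambda/32}$,*
$$\widehat P_gf\le\Big(1+\frac1{8N}\Big)\big(P_gf^\lambda\big)^{1/\lambda}.\tag{7}$$

*Proof.* If $P_gf^\lambda=0$, both sides vanish almost surely. Otherwise, rescale so that $P_gf^\lambda=1$, and let $W_1,\dots,W_N$ be the sampled values of $f$. By Markov's inequality, $\max_iW_i\le2$ except with probability at most $N2^{-\lambda}$.

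The function $\chi(z)=\exp\big(\frac\lambda4(z^{1/\lambda}-1)\big)$ is increasing. It is concave on $[0,2^\lambda]$, because there
$$\chi''(z)=\tfrac14\chi(z)\,z^{1/\lambda-2}\Big(\tfrac14z^{1/\lambda}-1+\tfrac1\lambda\Big)\le0 .$$
With $W_i'=\min\{W_i,2\}$, Jensen's inequality gives
$$\mathbb E\,e^{\lambda(W_i'-1)/4}=\mathbb E\,\chi\big((W_i')^\lambda\big)\le\chi(1)=1.$$
Hence $\sum_i(W_i'-1)\le1/8$ except with probability at most $e^{-\lambda/32}$. ∎

**Lemma 6.** *Let $I$ be uniform on $\{1,\dots,M\}$. Given $I$, let $D_1,\dots,D_M$ be independent, with $D_I\sim\nu_1$ and $D_i\sim\nu_0$ for $i\ne I$. Suppose that $\nu_1\le t\nu_0$ on a set $E$. Then every probability vector $\alpha$ computed from $D_1,\dots,D_M$ and independent randomness satisfies*
$$\mathbb E[\alpha_I\mathbb 1\{D_I\in E\}]\le t/M.$$

*Proof.* Let $\mathbb E_0$ denote expectation when every $D_i$ has law $\nu_0$. The left side is at most $\frac1M\sum_it\,\mathbb E_0\alpha_i=t/M$. ∎

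**Lemma 7.** *If $0<x\le1$ and $0\le y\le\min\{x,2^{-1/2}\}$, then $x+(1-x)y\le x^{1/5}$.*

*Proof.* For $x\ge2^{-1/2}$, the left side is at most $1-0.29(1-x)$, while $x^{1/5}\ge1-\frac{1-x}{5x}\ge1-0.29(1-x)$. For $x\le2^{-1/2}$, the left side is at most $x(2-x)$. On this interval $x^{4/5}(2-x)$ is increasing, and it is less than one at the right endpoint. ∎

## B Proofs of auxiliary lemmas: infinite-horizon MDPs

### B.1 Proof of Lemma 1

**Step 1: leaving out one row.** Fix a pair $g$. For $z\ge0$, let $f_z$ be the unique solution of
$$f(s)=\max_a q(s,a),\qquad q(g)=z,\qquad q(g')=(1-\beta)r(g')+\beta\widehat P_{g'}f\quad(g'\ne g).$$
This is the fixed point of a monotone contraction. It has the following properties.

- It is $\mathcal F_{-g}$-measurable and nondecreasing in $z$.
- It satisfies $f_{tz}\le tf_z$ for $t\ge1$, because $tf_z$ is a supersolution for the payoff $tz$.
- It equals $\widehat u^\star$ at $z=\widehat z:=(1-\beta)r(g)+\beta\widehat P_g\widehat u^\star$.

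**Step 2: a multiplicative net.** Let $\rho$ be the largest reward of a pair reachable from $g$ under $\widehat P$, including $g$ itself. That pair can be reached by at most $S$ transitions, each of empirical probability at least $1/N$. Hence
$$\rho\ \ge\ \widehat z\ \ge\ \rho(1-\beta)(\beta/N)^S\ \ge\ \rho(2N)^{-S-1}.$$
Put $\omega=1+\frac1{8N}$. It follows that $z\le\widehat z\le\omega z$ for some $z$ in the deterministic set
$$\mathcal N=\{r(g')\,\omega^{-j}:\ g'\text{ a pair},\ j=0,1,\dots,\lceil CSN^2\rceil\}.$$

Let $\mathcal B_g$ be the event that (7) fails for some $f_z$ with $z\in\mathcal N$. Lemma 5, applied conditionally on $\mathcal F_{-g}$, gives $\mathbb P(\mathcal B_g\mid\mathcal F_{-g})\le\Delta_\lambda$.

For the point $z$ just found, $f_z\le\widehat u^\star\le\omega f_z$. Also $\omega^2\le e^{1/(4N)}\le\beta^{-1/4}$. Outside $\mathcal B_g$, we therefore have
$$\widehat P_g\widehat u^\star\ \le\ \omega^2\big(P_gf_z^\lambda\big)^{1/\lambda}\ \le\ \beta^{-1/4}\,b_g,\qquad b_g:=\big(P_g(\widehat u^\star)^\lambda\big)^{1/\lambda}.\tag{8}$$

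**Step 3: a subsolution in the true MDP.** Assume (8) for all pairs, and take $g=(s,\widehat\pi(s))$. The empirical Bellman equation and $1-\beta\le2(1-\sqrt\beta)$ give
$$\widehat u^\star(s)\le(1-\sqrt\beta)\cdot2r(g)+\sqrt\beta\cdot\beta^{1/4}b_g .$$
By convexity of $t\mapsto t^\lambda$, together with $r^\lambda\le r$ and $\lambda\ge2$,
$$\widehat u^\star(s)^\lambda\ \le\ (1-\sqrt\beta)\,2^\lambda r(g)+\beta^{1/2+\lambda/4}b_g^\lambda\ \le\ (1-\beta)\,2^\lambda r(g)+\beta P_g(\widehat u^\star)^\lambda .$$
Thus $f=(\widehat u^\star/2)^\lambda$ satisfies $(I-\beta P_{\widehat\pi})f\le(1-\beta)r_{\widehat\pi}$. The matrix $(I-\beta P_{\widehat\pi})^{-1}$ is nonnegative, so $f\le u^{\widehat\pi}$. ∎

### B.2 Proof of Lemma 2

Fix a state $s$, and fix arbitrary substochastic rows at all other states. For the chain started at $y$, let $T_s\ge0$ be the hitting time of $s$, which is infinite if the chain is killed first. Put $h(y)=\mathbb E_y\beta^{T_s}$. Let $U(y)$ be the expected $\beta$-discounted sum of $b$ collected before $T_s$.

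Neither $h$ nor $U$ depends on row $s$. If that row is the substochastic vector $\mu$, the Markov property shows that the value at $s_0$ is
$$U(s_0)+h(s_0)\,\Gamma(\mu),\qquad \Gamma(\mu)=\frac{b(s)+\beta\mu U}{1-\beta\mu h}.\tag{9}$$

Let $y_1,\dots,y_N$ be the samples from $(s,\pi(s))$. Put $(U_i,h_i)=(U(y_i),h(y_i))$ if $K(s,y_i)>0$, and $(U_i,h_i)=(0,0)$ otherwise. Then
$$
\begin{aligned}
\mathbb E\,\Gamma(\widehat K_s)&=\mathbb E\,\frac{b(s)+\beta U_1}{1-\frac\beta N\sum_{i\ge1}h_i}\ \ge\ \big(b(s)+\beta K_sU\big)\,\mathbb E\,\frac1{1-\frac\beta N\sum_{i\ge2}h_i}\\
&\ge\frac{b(s)+\beta K_sU}{1-\beta(1-\frac1N)K_sh}\ \ge\ \Gamma\big((1-\tfrac1N)K_s\big).
\end{aligned}\tag{10}
$$
The equality uses exchangeability. The first inequality drops $h_1\ge0$ and uses independence, and the second is Jensen's inequality.

By (9), replacing the random row $\widehat K_s$ by $(1-\frac1N)K_s$ cannot increase the expected value. The rows are independent, so replacing them one at a time proves (a).

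For (b), it suffices to consider $g=(s,\pi(s))$, since $F$ does not depend on the samples from other pairs. We have $\widehat K_s\le K_s/p$ and $1-\beta\widehat K_sh\ge1-\beta=1/N$. Together with (10), this gives
$$\Gamma(\widehat K_s)\le\frac Np\big(b(s)+\beta K_sU\big)\le\frac Np\,\mathbb E\big[\Gamma(\widehat K_s)\mid\mathcal F_{-g}\big].$$
Substituting into (9) proves (b). ∎

### B.3 Proof of Lemma 3

Fix $s$ with $v=v^\star(s)>0$. In this proof, $P_y$, $\widehat P_y$ and $r_y$ refer to the pair $(y,\pi^\star(y))$. Define
$$\bar f=\frac{v^\star-(1-\theta)v}{2\theta v},$$
and let $f$ be $\bar f$ clipped to $[0,1]$. Then $f(s)=1/2$. Call $y$ *interior* if $f(y)>0$ and $y$ is not a gate for $s$.

**Step 1: drift under the true kernel.** An interior state satisfies $v^\star(y)\ge3v/4$ and $r_y<v/4$. The Bellman equation gives
$$P_yv^\star-v^\star(y)=\frac{1-\gamma}\gamma\big(v^\star(y)-r_y\big)\ge\frac v{2H}.$$
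Since $v^\star\le1$, we have $f\ge\bar f-\mathbb 1_{\mathcal U(s)}/(2\theta v)$. Also $f(y)\le\bar f(y)$ and $P_y(\mathcal U(s))<v/(4H)$. Consequently,
$$P_yf-f(y)\ge\frac1{8\theta H}=\frac{C_1L}{8N}.\tag{11}$$

**Step 2: drift under the empirical kernel.** Let $X_i=f(y_i)-f(y)\in[-1,1]$, where $y_1,\dots,y_N$ are the samples from $P_y$. The inequality $e^{-z-z^2}\le1-z$ for $|z|\le1/2$, combined with (11), gives
$$\mathbb E\exp\Big(-\frac14\sum_i\big(X_i+X_i^2/4\big)\Big)\le(1-\mathbb EX_1/4)^N\le e^{-C_1L/32}.$$
There are at most $S^2$ choices of $(s,y)$. For $C_1$ large enough, Markov's inequality and a union bound show that, with probability at least $1-\delta/2$,
$$\sum_i(X_i+X_i^2/4)\ge4$$
for every $s$ and every interior $y$.

Put $\phi=(1+f)^2\in[1,4]$. Then
$$\phi(y_i)-\phi(y)=2(1+f(y))X_i+X_i^2\ \ge\ 2(1+f(y))\big(X_i+X_i^2/4\big).$$
On the event above, every interior state therefore satisfies
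$$\widehat P_y\phi\ \ge\ \phi(y)+8/N\ \ge\ (1+2/N)\,\phi(y)\ \ge\ \phi(y)/\beta .$$

**Step 3: reaching a gate.** Run $\pi^\star$ from $s$ in the empirical MDP, and write $\widehat{\mathbb E}$ for expectation over this trajectory. Let $\sigma$ be the first time that the state is not interior. Up to $\sigma$, the process $\beta^t\phi(s_t)$ is a bounded submartingale. At time $\sigma$, either $\phi(s_\sigma)=1$ or $s_\sigma$ is a gate. With the convention $\beta^\infty=0$, optional stopping yields
$$\frac94=\phi(s)\le1+4\,\widehat{\mathbb E}\big[\beta^\sigma\mathbb 1\{s_\sigma\text{ is a gate}\}\big].$$
Hence some gate $y$ has $\widehat{\mathbb E}[\beta^\sigma\mathbb 1\{s_\sigma=y\}]\ge1/(4S)$. For this gate,
$$\widehat u_y^\star(s)\ge\frac{1-\beta}{4S}=\frac1{4SN}.\qquad∎$$

## C Proof of the auxiliary lemma: finite-horizon MDPs

We prove Lemma 4. Let $\pi$ be the policy in either part.

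Consider a possible partial trajectory $\zeta$ that ends in state $y$ at step $h$, and let $\rho$ be the reward it has collected before that step. Define
$$X(\zeta)=\exp\Big(\lambda\,\frac{\rho+\widehat V_h^\pi(y)}H\Big),\qquad Y(\zeta)=\ell_\lambda\Big(\frac{\rho+V_h^\pi(y)}H\Big),\qquad Z(\zeta)=\frac{X(\zeta)^N}{Y(\zeta)^{N-1}}.$$
The argument of $\ell_\lambda$ lies in $[0,1]$, so $Y>0$. Define $X(\zeta,a)$, $Y(\zeta,a)$ and $Z(\zeta,a)$ in the same way, with action $a$ taken at step $h$ and $\pi$ followed afterwards.

Let $h<H$, and let $\mathcal F_{>h}$ be generated by the samples from steps after $h$. The quantities attached to each extended trajectory $(\zeta,a,y')$ are $\mathcal F_{>h}$-measurable. Write $p=P_h(\cdot\mid y,a)$, and let $y_1,\dots,y_N$ be the samples from $p$. The empirical and true Bellman equations give
$$X(\zeta,a)^N=\prod_{i=1}^NX(\zeta,a,y_i),\qquad Y(\zeta,a)=\sum_{y'}p(y')\,Y(\zeta,a,y').$$
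The $y_i$ are independent of each other and of $\mathcal F_{>h}$. By Hölder's inequality,
$$\mathbb E[Z(\zeta,a)\mid\mathcal F_{>h}]=\frac{\big(\sum_{y'}p(y')X(\zeta,a,y')\big)^N}{\big(\sum_{y'}p(y')Y(\zeta,a,y')\big)^{N-1}}\ \le\ \sum_{y'}p(y')\,Z(\zeta,a,y').\tag{12}$$

At step $H$, the empirical and true values coincide. Convexity gives $e^{\lambda t}\le\ell_\lambda(t)$ on $[0,1]$. Hence $X\le Y$ and $Z\le Y$ at that step.

For (a), use $Z(\zeta)\le\sum_aZ(\zeta,a)$ and (12) at each of the first $H-1$ steps. Each step costs a factor $A$, and $Y\le e^\lambda$ at the last step. At the initial state, this gives $\mathbb EZ\le e^\lambda A^{H-1}$.

For (b), the actions and all the quantities $Y$ are deterministic, so no sum over actions is needed. Iterating (12) bounds the initial $\mathbb EZ$ by the mean of the final $Y$ along a true trajectory of $\pi$. Since $\ell_\lambda$ is affine, this mean is $\ell_\lambda(v^\pi(s))$. Multiplying by $\ell_\lambda(v^\pi(s))^{N-1}$ proves (b). ∎
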